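# Designing the Most Secure Index Code over a Fixed Field: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dau, Skachek and Chee showed that the block security of a linear index code is determined by its minimum distance. They asked how to design, for a given instance, a code whose minimum distance is largest. The approximability of this problem, with no constraint on the number of transmissions, is determined here over every fixed field $\mathbb F_q$. For large instances with $n$ messages and $m\ge n$ receivers, and for every $\varepsilon>0$, the ratio $(\frac12+\varepsilon)\log_q(mn)$ is attained in deterministic polynomial time, whereas the ratio $(\frac12-\varepsilon)\log_q(mn)$ is NP-hard. In fact, it is NP-hard to distinguish instances that have a linear code of distance $(1-\varepsilon)\log_q(mn)$ from instances in which no scheme, even a nonlinear and randomized one, is weakly secure against all adversaries who know one message. A gap of order $\log n$ remains NP-hard at distance $n^\beta$, for every $0<\beta<1$. If a sufficiently small constant leakage is allowed, the threshold becomes additive and equals $\log_q m$. The hard instances have many receivers per message.

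## I. Introduction

In the Index Coding with Side Information (ICSI) problem of Birk and Kol [3], a sender broadcasts to $m$ receivers. Each receiver already has some of the sender's $n$ messages and requests another one. The side information can be used to shorten the broadcast [4]. It can also protect the messages from an eavesdropper, without any shared key.

This second use was studied by Dau, Skachek and Chee [1], [2], who extended the weak security of Bhattad and Narayanan [5] to *block security*. They proved that a linear scheme whose code has minimum distance $d$ hides every $d-1-t$ further messages from an adversary who knows $t\le d-2$ messages. They also showed that the attainable distance depends on the field. In the conclusion of [1] they asked how to find a code of the largest minimum distance for a given instance, and suggested that this is a hard problem.

Over large fields the answer is known. Let $\delta$ be the smallest number of messages known to a receiver. Ong *et al.* [6] showed that an MDS code of distance $\delta+1$ serves all receivers and that no scheme is more secure. Other work on secure index coding concerns rate regions [7] and shared keys [8]. The largest distance under support constraints on a generator or parity-check matrix is likewise understood when the field is large enough [9]–[11]. Over a fixed field, the hardness results known to us concern different tasks: optimizing the number of transmissions [12]–[14], or computing the distance of a code that is already given [15], [16].

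In this paper, we treat the question of [1] over every fixed field $\mathbb F_q$. As in [1], a message is one symbol of $\mathbb F_q$, and several receivers may request the same message. We assume $m\ge n$ and do not restrict the number of transmissions. Our results are as follows.

1. The approximation threshold for the largest minimum distance is $\frac12\log_q(mn)$, including the constant (Theorems IV.2 and IV.7, Corollary IV.8). The same threshold holds for the best perfect block security attainable by arbitrary schemes.
2. The hardness is not confined to small distances. For every $0<\beta<1$, it is NP-hard to distinguish distance $n^\beta$ from distance $O(n^\beta/\log n)$ (Theorem IV.9).
3. With a sufficiently small constant leakage, the best security level can be approximated within an additive $\log_q m+O(1)$, and an additive $(1-\varepsilon)\log_q m$ is NP-hard (Theorem IV.10).

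The algorithms use standard tools, and the main work lies in the hardness proof. Two message vectors that produce the same broadcast differ by a vector $\mathbf z$. A receiver who knows $D$ messages restricts $\mathbf z$ only when $\mathbf z$ vanishes on all of them. In a secure scheme, about a $1/q$ fraction of $\mathbf z$ is zero, so one expects to need about $q^D$ receivers before $\mathbf z$ is restricted at all. A similar count occurs in Erdős's construction of hypergraphs that are not two-colorable [17].

We show that slightly more than $q^D$ receivers can impose a prescribed linear structure on the zeros of $\mathbf z$, while all of them are served by one code of distance $D$. Like the locally dense codes of [16], the code that we build for this purpose has many short representatives in prescribed cosets. In addition, a representative can be found inside every dense set of coordinates whose parity-check columns span the syndrome of the coset.

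Section II collects notation and known results. Section III describes the model. The main results are proved in Section IV, and open questions appear in Section V.

## II. Preliminaries

The prime power $q$ is fixed throughout. Constants in $O(\cdot)$ may depend on $q$ and on other parameters that are declared fixed. We write $[n]=\{1,\dots,n\}$. The support and the Hamming weight of $\mathbf c$ are denoted by $\operatorname{supp}(\mathbf c)$ and $\operatorname{wt}(\mathbf c)$, and $\mathbf c_B$ is its restriction to a set $B$ of coordinates. Mutual information is measured in bits. For $1\le w\le N$, the number of vectors of weight at most $w$ in $\mathbb F_q^N$ is at most
$$(eqN/w)^w. \tag{1}$$

All reductions are deterministic. We start from the following form of the PCP theorem. In a *3CNF-5 formula*, every clause has three distinct variables and every variable occurs in five clauses.

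**Theorem II.1** ([20, Proposition 2.1.2]). *There is $\gamma>0$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.*

We call formulas of the second kind *$\gamma$-unsatisfiable*. By taking disjoint copies, we may assume that the number of clauses is large.

We also need two standard inequalities (see [21] and [22], respectively).

**Lemma II.2.**

1. *If nonempty sets $P,P'\subseteq\mathbb F_q^s$ are at Hamming distance at least $t$, then $|P||P'|\le q^{2s}e^{-t^2/s}$.*
2. *Let $\ell$ be even, and let $\Sigma$ be a sum of $G$ indicator variables that are $\ell$-wise independent. Then $\Pr(|\Sigma-\mathbb E\Sigma|\ge a)\le(\ell G/a^2)^{\ell/2}$.*

*Proof.* 1) Let $a$ be the mean distance from a uniform point to $P$. By the bounded differences inequality, the densities of $P$ and $P'$ are at most $e^{-2a^2/s}$ and $e^{-2\max(t-a,0)^2/s}$. Their product is at most $e^{-t^2/s}$.

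2) The $\ell$th central moment is the same as for independent variables. By symmetrization and Khintchine's inequality, it is at most $(\ell G)^{\ell/2}$. Apply Markov's inequality. ∎

## III. Secure Index Coding and Some Basic Results

### A. The Model

An instance $\mathcal I$ has $n$ messages and $m$ receivers. The message vector $\mathbf X$ is uniform on $\mathbb F_q^n$. Receiver $j$ knows the messages indexed by a nonempty set $\mathcal X_j\subseteq[n]$, and requests message $f(j)\notin\mathcal X_j$. We put $\delta=\min_j|\mathcal X_j|$.

We always assume $m\ge n$. This holds if every message is requested, and otherwise it can be arranged by repeating receivers. The product $mn$ is the size of the table that describes the instance.

**Definition III.1.** A *scheme* is a broadcast $Y$, computed from $\mathbf X$ and from private randomness of the sender, such that $X_{f(j)}$ is a function of $(Y,\mathbf X_{\mathcal X_j})$ for every $j$. The range of $Y$ is an arbitrary finite set. The scheme has *level $b$ with leakage $\mu$* if
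$$I(\mathbf X_B;Y)\le\mu\qquad\text{for all }B\subseteq[n],\ |B|\le b .$$
The largest level of a scheme with leakage $\mu$ is denoted by $b_\mu(\mathcal I)$.

In the terminology of [1], level $b$ with zero leakage means $(b-t)$-block security against all adversaries of strength $t$, for every $t<b$. In particular, level $2$ with zero leakage is weak security against all adversaries who know one message.

A linear code $\mathcal C\subseteq\mathbb F_q^n$ is *valid* if, for every $j$, it contains a word $\mathbf w$ with $w_{f(j)}\ne0$ and $\operatorname{supp}(\mathbf w)\subseteq\mathcal X_j\cup\{f(j)\}$.

**Theorem III.2** ([1]). *Broadcasting $\mathbf w\cdot\mathbf X$ for all $\mathbf w$ in a basis of $\mathcal C$ is a scheme if and only if $\mathcal C$ is valid. If $\mathcal C$ has minimum distance $d$, then the largest level of this scheme with zero leakage is $d-1$.*

Let $d_q(\mathcal I)$ be the largest minimum distance of a valid code. For $0\le\mu<1$,
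$$2\le d_q(\mathcal I)\le b_0(\mathcal I)+1\le b_\mu(\mathcal I)+1\le\delta+1. \tag{2}$$
The first inequality holds because the code of all words with zero sum is valid. The last one is the bound of [6]: every scheme reveals at least $\log_2q$ bits about the messages in $\mathcal X_j\cup\{f(j)\}$.

### B. Admissible Differences

Call $\mathbf z\in\mathbb F_q^n$ *admissible* if, for every $j$,
$$\mathbf z_{\mathcal X_j}=\mathbf 0\ \Longrightarrow\ z_{f(j)}=0 .$$
This is the non-confusability condition of [4]. The next lemma is all that our hardness proofs use about general schemes.

**Lemma III.3.** *Suppose that a scheme has level $b$ with leakage $\mu$. Then there is a random vector $\mathbf Z\in\mathbb F_q^n$ such that:*

1. *$\mathbf Z$ is always admissible;*
2. *if $|B|\le b$, then $\mathbf Z_B$ is within total variation distance $\sqrt\mu$ of uniform;*
3. *$\Pr(\mathbf Z_E=\mathbf 0)\ge q^{-|E|}$ for every $E\subseteq[n]$.*

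*Proof.* Draw $Y$, then draw $\mathbf X$ and $\mathbf X'$ independently from the conditional distribution of the messages given $Y$. Put $\mathbf Z=\mathbf X-\mathbf X'$. The first claim follows from decodability.

By the inequalities of Pinsker and Jensen, the conditional distribution of $\mathbf X_B$ is within $\sqrt\mu$ of uniform on average over $Y$. Subtracting a conditionally independent vector does not increase this distance, which gives the second claim.

Finally, two independent samples from a distribution on $q^{|E|}$ points agree with probability at least $q^{-|E|}$. ∎

**Example III.4.** Let $q=2$ and $1\le\delta\le n/3$. Take a receiver for every $\delta$-set of messages and every request outside that set. A nonzero admissible vector has fewer than $n/3$ zeros, so the sum of two distinct such vectors is not admissible. All words in the dual of a valid code are admissible. Hence this dual has dimension at most one, and $d_2(\mathcal I)=2$. Over a field with at least $n$ elements, the same instance has a code of distance $\delta+1$.

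## IV. Designing the Most Secure Code

### A. An Approximation Algorithm

The algorithm combines the Gilbert–Varshamov construction and alternant codes [23] with the method of conditional expectations [24]. Fix an integer $s\ge2$. For an instance with $mn$ large, put
$$\Lambda=\lceil\log_q(mn)\rceil,\qquad \ell=\lceil\log_q(2qn\Lambda)\rceil,\qquad Q=q^\ell,\qquad \rho=\frac1{q(1-1/\Lambda)} .$$
For $b\ge2$, let $r(b)=(b-1)\ell$ if $b\le s$, and $r(b)=b\ell$ otherwise.

**Lemma IV.1.** *If $b\ge2$ and $mq^{r(b)}\rho^\delta\le1$, then a valid code of distance at least $b+1$ can be constructed in polynomial time.*

*Proof.* Write $r=r(b)$. The hypothesis implies $r\le\delta$, and so $b\le n$. We choose the columns $\mathbf h_1,\dots,\mathbf h_n\in\mathbb F_q^r$ of a parity-check matrix one at a time. Each is taken from a list of polynomially many candidates with two properties. Every candidate keeps any $b$ columns linearly independent, and every nonzero linear functional vanishes on at most a $\rho$ fraction of the list.

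If $b\le s$, the candidates are the vectors that are not spanned by $b-1$ or fewer earlier columns. This excludes at most $(qn)^{b-1}\le q^r/\Lambda$ vectors, so both properties hold.

If $b>s$, identify $\mathbb F_q^r$ with $\mathbb F_Q^b$. The candidates are $\beta(1,\alpha,\dots,\alpha^{b-1})$, where $\beta\in\mathbb F_Q^*$ and $\alpha\in\mathbb F_Q$ has not been used before. Independence follows from the Vandermonde determinant. A nonzero functional takes the value $\operatorname{Tr}(\beta P(\alpha))$, where $P$ is a nonzero polynomial of degree less than $b$. It therefore vanishes on a fraction at most $1/q+n/(Q-n)\le\rho$ of the candidates.

At any stage, let $r_j$ be the rank of the chosen columns indexed by $\mathcal X_j$, and let $u_j$ be the number of indices of $\mathcal X_j$ still to be treated. Put
$$\Phi=\sum_{j=1}^m(q^{r-r_j}-1)\rho^{u_j}.$$
Initially $\Phi<1$. The factor $q^{r-r_j}-1$ counts the nonzero functionals that vanish on the chosen columns of $\mathcal X_j$. Hence a random candidate does not increase $\Phi$ on average, and we choose one that does not increase it.

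At the end, $\Phi$ is a nonnegative integer smaller than one. Thus the columns of each $\mathcal X_j$ span $\mathbb F_q^r$. In particular they span $\mathbf h_{f(j)}$, so the code is valid. ∎

**Theorem IV.2.** *Fix $q$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm which, for every instance with $m\ge n$ and $mn$ sufficiently large, finds a valid code whose distance $d$ satisfies*
$$\delta+1\le\left(\tfrac12+\varepsilon\right)\log_q(mn)\cdot d .$$

*Proof.* Apply Lemma IV.1 with the largest possible $b$. If there is none, take $b=1$ and use the zero-sum code. In both cases $d\ge b+1$, and the hypothesis of the lemma fails for $b+1$. Therefore
$$\delta\log_q(1/\rho)<\log_qm+(1+1/s)\,b\ell .$$
As $mn\to\infty$, we have $\log_q(1/\rho)\to1$ and $\ell=\log_qn+o(\Lambda)$. Since $m\ge n$,
$$\log_qm+b\log_qn\le\frac{b+1}2\log_q(mn).$$
It follows that $\delta+1\le(1+1/s+o(1))\frac{b+1}{2}\log_q(mn)$. Choose $s>1/\varepsilon$. ∎

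### B. Two Auxiliary Constructions

Let $K$ be a perfect square, $\xi=K^{-1/2}$, and $\eta>0$. Suppose that $[N]$ is split into $g$ consecutive *groups* of size $K$. Call $A\subseteq[N]$ *dense* if all but at most $\xi g$ of the groups contain at least $(1/q-\eta)K$ elements of $A$. For a matrix $\mathbf H$ with columns $\mathbf h_1,\dots,\mathbf h_N$, put $V_A=\operatorname{span}\{\mathbf h_i:i\in A\}$.

The following lemma is the main tool. The exponent in its bound on $|\mathcal R|$ is responsible for the sharp constant.

**Lemma IV.3.** *Fix a rational $\varepsilon\in(0,1)$ and an integer $\kappa\ge1$. There is $\eta\in(0,1/(8q)]$ such that the following holds for every sufficiently large fixed square $K$ and all sufficiently large $D$.*

*Let $g=\lceil(1+\varepsilon)D\rceil$ and $N=gK$. Let $\mathcal Y$ be a nonempty set of nonzero vectors in $W=\mathbb F_q^{\kappa D}$. In time $q^{O(D)}$ one can construct an $r\times N$ matrix $\mathbf H$, with $r>\kappa D$, and a set $\mathcal R\subseteq\mathbb F_q^N$ of size*
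$$|\mathcal R|\le|\mathcal Y|\,q^{(1+2\varepsilon)D}$$
*with the properties below. Here $W$ is embedded in the first $\kappa D$ coordinates of $\mathbb F_q^r$.*

1. *If $\mathbf c\ne\mathbf 0$ and $\mathbf H\mathbf c\in W$, then $\operatorname{wt}(\mathbf c)\ge D$.*
2. *If $A$ is dense, then $V_A$ has codimension at most one in $\mathbb F_q^r$.*
3. *If $A$ is dense and $\mathbf y\in\mathcal Y$, then there is $\mathbf c\in\mathcal R$ with $\mathbf H\mathbf c=\mathbf y$ and*
$$|\operatorname{supp}(\mathbf c)\setminus A|=\begin{cases}0,&\mathbf y\in V_A,\\1,&\mathbf y\notin V_A.\end{cases}$$

*Proof.* **Step 1: parameters.** Choose a rational $\eta\in(0,1/(8q)]$ with $(1-\eta)(1-2q\eta)\ge q^{-\varepsilon/4}$. Put
$$L=(1-\eta)(1/q-2\eta)K,\qquad r=\lfloor(1-3\xi)g\log_qL\rfloor .$$
Then $Kq^{-1-\varepsilon/4}\le L\le K$. For all large $K$ we have $L>1$, $\xi<1/7$, $K^2<e^{K/(8q^2)}$, and
$$\log_q(K+1)-(1-3\xi)\log_qL\le1+\varepsilon/3, \tag{3}$$
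$$(1+\varepsilon)(1-3\xi)\log_qL\ge\log_q(2eqK)+\kappa+1. \tag{4}$$
Fix such a $K$. Then fix a rational $p>0$ with $p^{\xi\eta}\le1/8$, and put $\theta=\eta p$. Note that $r$ and $N$ are $\Theta(D)$.

A *transversal* is a $0/1$ vector with at most one $1$ in each group. Let $\mathcal P$ consist of the vectors within Hamming distance $\lceil g^{2/3}\rceil$ of a transversal. Thus $|\mathcal P|\le(K+1)^gq^{o(g)}$. We will take
$$\mathcal R=\{\mathbf c\in\mathcal P:\mathbf H\mathbf c\in\mathcal Y\}.$$

**Step 2: three first-moment estimates.** Let the columns of $\mathbf H$ be independent and uniform. For $\mathbf c\ne\mathbf 0$, the vector $\mathbf H\mathbf c$ is uniform.

Let $F_1$ count the vectors that violate property 1. By (1), (4) and $g\le2D$,
$$\mathbb EF_1\le(2eqK)^Dq^{\kappa D-r}\le q^{1-D}.$$

Let $F_2$ count the subspaces of codimension two that contain more than $3N/(4q)$ columns. A column lies in a given such subspace with probability $q^{-2}\le1/(2q)$. By Hoeffding's inequality,
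$$\mathbb EF_2\le q^{2r}e^{-N/(8q^2)}\le\big(K^2e^{-K/(8q^2)}\big)^g .$$

Let $F_3=|\mathcal R|/(|\mathcal Y|\lfloor q^{(1+2\varepsilon)D}\rfloor)$. By (3),
$$\mathbb E|\mathcal R|\le|\mathcal Y||\mathcal P|q^{-r}\le|\mathcal Y|q^{(1+\varepsilon/3)g+o(g)},$$
and $(1+\varepsilon/3)(1+\varepsilon)<1+2\varepsilon$. Altogether, $F=F_1+F_2+F_3$ satisfies $\mathbb EF=o(1)$ as $D\to\infty$.

**Step 3: a covering process.** For each $A\subseteq[N]$, we scan the indices $i\in A$ in increasing order and maintain a set $U$ of vectors that have short representations. Some indices are declared *bad*, and the other indices of $A$ are *good*. Whether $i$ is bad depends only on $A$ and $\mathbf h_1,\dots,\mathbf h_i$. We will check that, given the earlier columns, $i$ is bad with probability at most $p$.

*First phase.* Start with $S=U=\{\mathbf 0\}$. On reaching $i\in A$, end the phase if $|U|\ge\theta q^r$, and leave $i$ to the second phase. Otherwise declare $i$ bad if
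$$|(S+\mathbf h_i)\cap U|>\eta|S|,$$
and, whether or not $i$ is bad, replace $U$ by $U\cup(S+\mathbf h_i)$. At the end of each group, replace $S$ by $U$.

The intersection above has expected size $|S||U|q^{-r}<\theta|S|$. Hence $i$ is bad with probability at most $\theta/\eta=p$. Throughout this phase, every element of $U$ equals $\mathbf H\mathbf c$ for a transversal $\mathbf c$ supported in $A$.

*Transition.* Let $V$ be the span of the scanned columns. Then $U\subseteq V$ and $|U|\ge\theta q^r\ge\theta|V|$. Choose greedily a basis of $V$ among these columns, and measure Hamming distance in this basis. Replace $U$ by its neighborhood in $V$ of radius $\lceil\sqrt{3r\ln(1/\theta)}\rceil$. By Lemma II.2(1), the uncovered fraction $u=1-|U|/|V|$ is now at most $\theta^2$.

*Second phase.* Treat each remaining $i\in A$ as follows.

- If $\mathbf h_i\notin V$, replace $V$ and $U$ by $V+\mathbb F_q\mathbf h_i$ and $U+\mathbb F_q\mathbf h_i$. This leaves $u$ unchanged. It happens at most $\log_q(1/\theta)$ times.
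- If $\mathbf h_i\in V$ and $u>0$, let $u'$ be the fraction of $V$ missed by $U\cup(U+\mathbf h_i)$. Declare $i$ bad if $u'>u^2/\theta$. If $i$ is good, replace $U$ by this union.
- If $\mathbf h_i\in V$ and $u=0$, do nothing.

In the second case, the mean of $u'$ over $\mathbf h_i\in V$ is $u^2$, as in Cohen's construction of covering codes [18]. Hence $i$ is bad with probability at most $\theta\le p$. A good index of this kind gives $u'\le u^{3/2}$. After $O(\log r)$ such indices we have $u<q^{-r}$, and so $u=0$.

**Step 4: the outcome of the process.** Suppose that $A$ is dense and has at most $\xi\eta N$ bad indices. At most $\xi g$ groups contain more than $\eta K$ bad indices. Therefore at least $(1-2\xi)g$ groups contain at least $(1/q-2\eta)K$ good indices. Call these groups *useful*.

In the first phase, each good index adds at least $(1-\eta)|S|$ elements to $U$. A useful group completed in that phase thus multiplies $|S|$ by at least $L$. Since $|S|\le q^r$, at most $(1-3\xi)g$ useful groups are completed in the first phase.

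Consequently the second phase takes place, and it contains at least $\xi g-1$ whole useful groups. This is far more than $O(\log r)$, so the process ends with $U=V=V_A$. The transition and the second phase add only $O(\sqrt r)$ columns to any representation. We have proved the following.

> $(*)$ Every vector of $V_A$ equals $\mathbf H\mathbf c$ for some $\mathbf c$ that is supported in $A$ and lies within distance $O(\sqrt g)$ of a transversal.

**Step 5: choosing the columns.** Let $\nu_i(A)$ be the number of bad indices of $A$ that are at most $i$. Put
$$\Phi_i=\sum_{A\subseteq[N]}2^{N-i}p^{\lceil\xi\eta N\rceil-\nu_i(A)}+\mathbb E[F\mid\mathbf h_1,\dots,\mathbf h_i].$$
We have $\Phi_0\le4^N8^{-N}+o(1)<1$. A random next column multiplies $p^{-\nu_i(A)}$ by at most $1+p\cdot p^{-1}=2$ on average. Hence some choice of $\mathbf h_{i+1}$ gives $\Phi_{i+1}\le\Phi_i$.

Such a choice can be found in time $q^{O(D)}$. Indeed, there are $q^{O(D)}$ candidate columns, sets $A$, vectors $\mathbf c$ and subspaces of codimension two, and each process runs in time $q^{O(D)}$. Given the first $i$ columns, each $\mathbf H\mathbf c$ is either determined or uniform, and each term of $\mathbb E[F_2\mid\mathbf h_1,\dots,\mathbf h_i]$ is a binomial tail.

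We obtain $\mathbf H$ with $\Phi_N<1$. Thus $F_1=F_2=0$, $F_3<1$, and every $A$ has at most $\xi\eta N$ bad indices. This gives property 1, the bound on $|\mathcal R|$, and $(*)$ for every dense $A$.

**Step 6: properties 2 and 3.** A dense set has at least $(1-\xi)(1/q-\eta)N>3N/(4q)$ elements. So $F_2=0$ gives property 2.

It also shows that $\mathbf H$ has rank $r$. Otherwise all columns lie in a hyperplane. A random hyperplane of that hyperplane contains each column with probability at least $(q^{r-2}-1)/(q^{r-1}-1)>3/(4q)$, which contradicts $F_2=0$.

For $\mathbf y\in V_A$, property 3 follows from $(*)$. If $\mathbf y\notin V_A$, choose a column $\mathbf h_i\notin V_A$. Then $i\notin A$, and $\mathbf y-\lambda\mathbf h_i\in V_A$ for some $\lambda\ne0$. Represent this vector by $(*)$, and set coordinate $i$ to $\lambda$. For large $D$ the resulting vector lies in $\mathcal P$, and hence in $\mathcal R$. ∎

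The second construction is the usual greedy construction of minimal codes (cf. [19]), with an added independence requirement. Put $J=6+5q^3$.

**Lemma IV.4.** *There is an integer $k_0$, depending only on $q$, with the following property. Let $D\ge1$, $k=k_0D$ and $T=16q^2k$. In time $q^{O(D)}$ one can construct vectors $\mathbf a_{j,t},\mathbf a'_{j,t}\in\mathbb F_q^k$, for $j\in[J]$ and $t\in[T]$, such that:*

1. *any $2D$ of these $2JT$ vectors are linearly independent;*
2. *for each $j$ and all $\mathbf v,\mathbf v'\in\mathbb F_q^{2k}$ with $\mathbf v'\notin\operatorname{span}(\mathbf v)$, some vector $(\mathbf a_{j,t}|\mathbf a'_{j,t})$ is orthogonal to $\mathbf v$ but not to $\mathbf v'$.*

*Proof.* Choose the vectors $(\mathbf a|\mathbf a')$ one at a time. By (1), a uniform choice destroys property 1 with probability at most $2(eqJT/D)^{2D}q^{-k}$. Since $T/D=16q^2k_0$, this is at most $1/(4q)$ when $k_0$ is large.

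A uniform choice separates a given pair $(\mathbf v,\mathbf v')$, in the sense of property 2, with probability at least $(q-1)/q^2\ge1/(2q)$. Hence some choice preserves property 1 and separates at least a $1/(4q)$ fraction of the pairs not yet separated by the current list $j$. We find it by exhaustive search. After $T$ steps, at most $q^{4k}e^{-T/(4q)}<1$ pairs remain. ∎

### C. The Reduction

Fix a rational $\varepsilon\in(0,1)$, and take $\eta$ from Lemma IV.3 with $\kappa=6k_0$. Choose $K$ large enough for that lemma, and so large that $\tau=\gamma\xi/30$ satisfies
$$\tau\le\frac{\gamma}{2q^3},\qquad\frac1{2K\eta^2}\le\frac\tau4. \tag{5}$$
This is possible because $\xi=K^{-1/2}$.

Let a 3CNF-5 formula with $M$ clauses be given, where $M$ is large, and put
$$D=\lceil\varepsilon^{-1}\log_qM\rceil .$$
We let variables take values in $\mathbb F_q$, and read every nonzero value as "true". Number the five occurrences of each variable $v$, and let $o(v,\Gamma)\in[5]$ be the number of its occurrence in the clause $\Gamma$. The clause $\Gamma_v$ of its first occurrence is the *home* of $v$. Label the $J$ lists of Lemma IV.4 by $0$, by the numbers $o\in[5]$, and by the pairs $(o,\alpha)\in[5]\times\mathbb F_q^3$.

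With each clause $\Gamma$ we associate a formal vector $\mathbf u_\Gamma\in\mathbb F_q^r$, where $r$ is as in Lemma IV.3. Its first $6k$ coordinates are divided into three pairs
$$(\mathbf s_{\Gamma,v},\mathbf y_{\Gamma,v})\in\mathbb F_q^k\times\mathbb F_q^k,\qquad v\in\Gamma .$$
A value $\sigma_v$ of the variable $v$ will be represented by the relation $\mathbf y_{\Gamma,v}=\sigma_v\mathbf s_{\Gamma,v}$. We identify a linear form $\boldsymbol\phi\cdot\mathbf u_\Gamma$ in these $6k$ coordinates with the vector $\boldsymbol\phi\in W$.

**Messages.** Each clause $\Gamma$ has $N$ messages $(\Gamma,i)$, $i\in[N]$, called its *helpers*. They form $g$ *helper groups* of size $K$. The remaining messages are called *ports*. Every port has a source clause and a source form. A port of type 1 or 2 also has a target clause and a target form.

1. For each variable $v$ and each $t\in[T]$, there is a port with source and target $\Gamma_v$. Its source and target forms are, respectively,
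$$\mathbf a_{0,t}\cdot\mathbf s_{\Gamma_v,v}\qquad\text{and}\qquad\mathbf a_{0,t}\cdot\mathbf y_{\Gamma_v,v}.$$
2. For each variable $v$, each clause $\Gamma\ne\Gamma_v$ containing $v$, and each $t\in[T]$, there is a port with source $\Gamma_v$ and target $\Gamma$. With $o=o(v,\Gamma)$, its source and target forms are
$$\mathbf a_{o,t}\cdot\mathbf s_{\Gamma_v,v}+\mathbf a'_{o,t}\cdot\mathbf y_{\Gamma_v,v}\qquad\text{and}\qquad\mathbf a_{o,t}\cdot\mathbf s_{\Gamma,v}+\mathbf a'_{o,t}\cdot\mathbf y_{\Gamma,v}.$$
3. For each clause $\Gamma$, each $\alpha=(\alpha_v)_{v\in\Gamma}\in\mathbb F_q^3$ that falsifies $\Gamma$, and each $t\in[K]$, there is a port with source $\Gamma$ and source form
$$\sum_{v\in\Gamma}\mathbf a_{(o(v,\Gamma),\alpha),t}\cdot(\mathbf y_{\Gamma,v}-\alpha_v\mathbf s_{\Gamma,v}).$$
The $K$ ports of a pair $(\Gamma,\alpha)$ form an *alarm group*.

Here $K\le T$, since $D$ is large. The number of alarm groups is between $M$ and $q^3M$. All the forms are nonzero. Let $\mathcal Y\subseteq W$ be the set of these forms, and obtain $\mathbf H$ and $\mathcal R$ from Lemma IV.3.

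**Receivers.** There are two kinds.

- For each port $\pi$ with source $\Gamma$ and source form $\boldsymbol\phi$, and each $\mathbf c\in\mathcal R$ with $\mathbf H\mathbf c=\boldsymbol\phi$, a receiver requests $\pi$. It knows the helpers $(\Gamma,i)$, $i\in\operatorname{supp}(\mathbf c)$.
- For each port $\pi$ with target $\Gamma$ and target form $\boldsymbol\psi$, each $\mathbf c\in\mathcal R$ with $\mathbf H\mathbf c=\boldsymbol\psi$, and each $i\in\operatorname{supp}(\mathbf c)$, a receiver requests $(\Gamma,i)$. It knows $\pi$ and the helpers $(\Gamma,i')$, $i'\in\operatorname{supp}(\mathbf c)\setminus\{i\}$.

Repeat receivers, if necessary, so that $m\ge n$. We have $n=\Theta(MD)$, $|\mathcal Y|=O(MD)$ and $m\le O(M^2D^3)\,q^{(1+2\varepsilon)D}$. Since $M\le q^{\varepsilon D}$, for large $M$ we obtain
$$mn\le q^{(1+6\varepsilon)D}. \tag{6}$$
The construction takes time $q^{O(D)}=M^{O(1)}$.

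The *region* of a variable $v$ consists of its ports of types 1 and 2, together with the helpers and the type 3 ports of the five clauses that contain $v$. Each region has $O(D)$ messages, and each message lies in at most three regions.

**Lemma IV.5.** *If the formula is satisfiable, then there is a valid code $\mathcal C$ with the following property. For every $\mathbf w\in\mathcal C$, each element of $\operatorname{supp}(\mathbf w)$ lies in a region that contains at least $D$ elements of $\operatorname{supp}(\mathbf w)$. In particular, $\mathcal C$ has distance at least $D$.*

*Proof.* Let $\sigma$ be a satisfying assignment. Choose freely a vector $\mathbf s_v\in\mathbb F_q^k$ for every variable, and the last $r-6k$ coordinates of every $\mathbf u_\Gamma$. Put $\mathbf s_{\Gamma,v}=\mathbf s_v$ and $\mathbf y_{\Gamma,v}=\sigma_v\mathbf s_v$. Give the helper $(\Gamma,i)$ the value $\mathbf h_i\cdot\mathbf u_\Gamma$, and give each port the value of its source form. The resulting vectors $\mathbf x$ form a linear subspace $\mathcal D\subseteq\mathbb F_q^n$. Let $\mathcal C=\mathcal D^\perp$.

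On $\mathcal D$ we have $\sum_ic_ix_{(\Gamma,i)}=(\mathbf H\mathbf c)\cdot\mathbf u_\Gamma$. For a receiver of the first kind, this equals $x_\pi$. For a receiver of the second kind, it equals $\sigma_vx_\pi$ or $x_\pi$, according as $\pi$ has type 1 or 2. In each case we obtain a word of $\mathcal C$ that involves the requested message and otherwise only known messages. Thus $\mathcal C$ is valid.

Let $\mathbf w\in\mathcal C$, and let $\mathbf w_\Gamma\in\mathbb F_q^N$ be its restriction to the helpers of $\Gamma$. The last $r-6k$ coordinates of $\mathbf u_\Gamma$ affect only these helpers. Hence $\mathbf H\mathbf w_\Gamma\in W$. By Lemma IV.3(1), either $\mathbf w_\Gamma=\mathbf 0$ or $\operatorname{wt}(\mathbf w_\Gamma)\ge D$. This proves the assertion for helpers.

Now let $\pi$ be a port with $w_\pi\ne0$. If it has type 1 or 2, let $v$ be its variable. If it belongs to the alarm group $(\Gamma,\alpha)$, choose $v\in\Gamma$ with $\sigma_v\ne\alpha_v$. Such a variable exists because $\sigma$ satisfies $\Gamma$ and $\alpha$ does not.

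If $\mathbf w$ is nonzero on a helper in the region of $v$, we are done. Otherwise, consider the coefficient of $\mathbf s_v$ in the identity $\mathbf w\cdot\mathbf x=0$. Only ports $\pi'$ in the region of $v$ contribute to it. According to their type, they contribute
$$w_{\pi'}\mathbf a_{0,t},\qquad w_{\pi'}(\mathbf a_{o,t}+\sigma_v\mathbf a'_{o,t}),\qquad w_{\pi'}(\sigma_v-\alpha_v)\mathbf a_{(o,\alpha),t}.$$
Different ports use different vectors of Lemma IV.4, and the contribution of $\pi$ is nonzero. We thus have a nontrivial linear relation among these vectors. It involves more than $2D$ vectors, and therefore more than $D$ ports. ∎

Call a helper group or an alarm group *atypical* for $\mathbf z$ if the fraction of its coordinates on which $\mathbf z$ vanishes differs from $1/q$ by more than $\eta$.

**Lemma IV.6.** *Suppose that the formula is $\gamma$-unsatisfiable and that $\mathbf z$ is admissible. Then at least a $\tau$ fraction of the helper groups, or at least a $\tau$ fraction of the alarm groups, are atypical for $\mathbf z$.*

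*Proof.* Call a clause $\Gamma$ dense if $A_\Gamma=\{i:z_{(\Gamma,i)}=0\}$ is dense. Any other clause has more than $\xi g$ atypical helper groups. If at least $\gamma M/30$ clauses are not dense, the first alternative holds. Assume from now on that there are fewer.

For each dense $\Gamma$, use Lemma IV.3(2) to choose $\mathbf u_\Gamma\in\mathbb F_q^r$, possibly zero, with $\mathbf u_\Gamma^\perp=V_{A_\Gamma}$. We claim that every port $\pi$ satisfies the following.

- (a) If its source $\Gamma$ is dense and its source form $\boldsymbol\phi$ vanishes at $\mathbf u_\Gamma$, then $z_\pi=0$.
- (b) If its target $\Gamma$ is dense and $z_\pi=0$, then its target form $\boldsymbol\psi$ vanishes at $\mathbf u_\Gamma$.

In (a) we have $\boldsymbol\phi\in V_{A_\Gamma}$. By Lemma IV.3(3), some receiver requests $\pi$ and knows only helpers on which $\mathbf z$ vanishes. Admissibility gives $z_\pi=0$.

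For (b), suppose that $\boldsymbol\psi\notin V_{A_\Gamma}$. By Lemma IV.3(3), there is $\mathbf c\in\mathcal R$ with $\mathbf H\mathbf c=\boldsymbol\psi$ whose support has exactly one index $i\notin A_\Gamma$. The corresponding receiver requests $(\Gamma,i)$, and $\mathbf z$ vanishes on everything that it knows. Hence $z_{(\Gamma,i)}=0$, a contradiction.

Let $v$ be a variable with a dense home. Applied to the ports of type 1, statements (a) and (b) give
$$\mathbf a_{0,t}\cdot\mathbf s_{\Gamma_v,v}=0\ \Longrightarrow\ \mathbf a_{0,t}\cdot\mathbf y_{\Gamma_v,v}=0\qquad(t\in[T]).$$
Apply Lemma IV.4(2) to $(\mathbf s_{\Gamma_v,v}|\mathbf 0)$ and $(\mathbf y_{\Gamma_v,v}|\mathbf 0)$. It yields $\sigma_v\in\mathbb F_q$ with $\mathbf y_{\Gamma_v,v}=\sigma_v\mathbf s_{\Gamma_v,v}$.

In the same way, the ports of type 2 show that $(\mathbf s_{\Gamma,v}|\mathbf y_{\Gamma,v})$ is a scalar multiple of $(\mathbf s_{\Gamma_v,v}|\mathbf y_{\Gamma_v,v})$ for every other dense clause $\Gamma$ containing $v$. Therefore
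$$\mathbf y_{\Gamma,v}=\sigma_v\mathbf s_{\Gamma,v}\qquad\text{whenever }v\in\Gamma\text{ and both }\Gamma,\Gamma_v\text{ are dense}. \tag{7}$$

Extend $\sigma$ arbitrarily to the remaining variables. It falsifies at least $\gamma M$ clauses. Fewer than $15\cdot\gamma M/30$ clauses share a variable with a clause that is not dense. So at least $\gamma M/2$ falsified clauses $\Gamma$ satisfy (7) for all three of their variables.

For such a clause, put $\alpha=\sigma|_\Gamma$. All source forms in the alarm group $(\Gamma,\alpha)$ vanish at $\mathbf u_\Gamma$. By (a), $\mathbf z$ vanishes on the whole group, which is thus atypical. The fraction of atypical alarm groups is at least $\gamma/(2q^3)\ge\tau$. ∎

### D. The Approximation Threshold

**Theorem IV.7.** *For every prime power $q$ and every $\varepsilon\in(0,1)$ there is $\mu>0$ such that it is NP-hard to distinguish between the following two kinds of instances with $m\ge n$.*

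1. *There is a valid linear code over $\mathbb F_q$ of minimum distance at least $(1-\varepsilon)\log_q(mn)$.*
2. *In every scheme, whether linear or not and whether randomized or not, some two messages satisfy $I(X_i,X_{i'};Y)>\mu$.*

*Proof.* Apply the reduction with a rational parameter at most $\varepsilon/6$, and put $\mu=1/(16K^2)$. A satisfiable formula gives an instance of the first kind, by Lemma IV.5 and (6).

Let the formula be $\gamma$-unsatisfiable, and suppose that some scheme has level $2$ with leakage $\mu$. Take $\mathbf Z$ from Lemma III.3, and put $\zeta_i=\mathbf 1[Z_i=0]-1/q$. For uniform $\mathbf Z$, the mean of $\zeta_i\zeta_{i'}$ would be zero when $i\ne i'$, and at most $1/4$ when $i=i'$. Each of these products ranges over an interval of length at most one. Hence every group $B$ satisfies
$$\mathbb E\Big(\frac1K\sum_{i\in B}\zeta_i\Big)^2\le\frac1{4K}+\sqrt\mu=\frac1{2K}.$$
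By (5),
$$\Pr(B\text{ is atypical for }\mathbf Z)\le\frac1{2K\eta^2}\le\frac\tau4. \tag{8}$$
By Markov's inequality, each alternative of Lemma IV.6 has probability at most $1/4$. But $\mathbf Z$ is always admissible, so one of them always holds. This is a contradiction. ∎

In an instance of the second kind, the chain rule shows that an adversary who knows a suitable single message learns more than $\mu/2$ bits about another one. Note also that $\delta\ge D$ in every instance produced by the reduction, by Lemma IV.3(1). Over a field with at least $n$ elements, both kinds of instances therefore have codes of distance greater than $D$. The hardness comes from fixing the alphabet.

We say that a number $a$ *approximates $a^*$ within ratio $R$* if $a\le a^*\le Ra$.

**Corollary IV.8.** *Fix $q$ and $\varepsilon\in(0,1/2)$, and consider instances with $m\ge n$ and $mn$ sufficiently large. Both $d_q(\mathcal I)$ and $b_0(\mathcal I)+1$ can be approximated in deterministic polynomial time within ratio $(\frac12+\varepsilon)\log_q(mn)$, together with a linear code that attains the estimate. Approximating either of them within ratio $(\frac12-\varepsilon)\log_q(mn)$ is NP-hard.*

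*Proof.* The first assertion follows from (2) and the proof of Theorem IV.2, with the estimate $b+1$. For the second, apply Theorem IV.7. On instances of the first kind, the estimate is at least $(1-\varepsilon)/(\frac12-\varepsilon)>2$. On instances of the second kind, it is at most $2$. ∎

Whether a given linear code has distance greater than $2$ can be checked in polynomial time. Hence it is equally hard to *construct* a code within the smaller ratio.

### E. Hardness at Large Distances

Theorem IV.7 leaves open the possibility of a much better ratio when the optimal distance is large. The next theorem excludes this. It shows that the ratio in Theorem IV.2 has the right order even when the distance is a power of $n$.

**Theorem IV.9.** *Fix $q$ and $\beta\in(0,1)$. There is a constant $C$ such that, for instances with $n\le m\le n^{C}$, it is NP-hard to distinguish*
$$d_q(\mathcal I)\ge n^\beta\qquad\text{from}\qquad b_0(\mathcal I)\le\frac{Cn^\beta}{\log_qn}.$$

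*Proof.* Apply the reduction with $\varepsilon=1/2$. It gives an instance with $n_0=\Theta(M\log M)$ messages. Put $D'=\lceil(2n_0)^\beta\rceil$. Add a set $E$ of $\lambda D'$ new messages, known to every receiver, where the integer constant $\lambda$ is chosen below. Repeat receivers if necessary. For large $M$, the new instance has $n\le2n_0$ messages and $m=n^{O(1)}$ receivers.

*Satisfiable formulas.* Let $\mathcal C$ be the code of Lemma IV.5. Each message lies in at most three regions, so the support of a word of weight less than $D'$ is covered by at most $3D'/D$ regions. There are at most $M\le q^D$ regions, each of size $O(D)$. Hence the number of such words is at most
$$\big((M+1)q^{O(D)}\big)^{3D'/D}\le q^{\lambda_0D'},$$
where the constant $\lambda_0$ does not depend on $\lambda$.

Let $\mathbf B$ be a uniform $\lambda D'\times n_0$ matrix. The code $\{(\mathbf w|\mathbf B\mathbf w):\mathbf w\in\mathcal C\}$ is valid for the new instance. By (1), each $\mathbf w\ne\mathbf 0$ satisfies
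$$\Pr(\operatorname{wt}(\mathbf B\mathbf w)<D')\le(eq\lambda)^{D'}q^{-\lambda D'}.$$
Choose $\lambda$ so that $eq\lambda\,q^{\lambda_0-\lambda}<1$. By the union bound, some $\mathbf B$ gives distance at least $D'\ge n^\beta$.

*$\gamma$-unsatisfiable formulas.* Put
$$\ell=2\left\lceil\frac{2(\lambda+1)D'}{(1-\beta)\log_qn}\right\rceil .$$
Suppose that a scheme has level $K\ell$ with zero leakage, and take $\mathbf Z$ from Lemma III.3. With probability at least $q^{-\lambda D'}$ we have $\mathbf Z_E=\mathbf 0$. In that event, the restriction of $\mathbf Z$ to the old messages is admissible for the old instance. So one of the alternatives of Lemma IV.6 holds.

On the other hand, any $K\ell$ coordinates of $\mathbf Z$ are uniform, and the groups are disjoint. The events that the groups are atypical are therefore $\ell$-wise independent. As in (8), each has probability at most $\tau/4$. There are at least $M$ groups of each kind. Lemma II.2(2) now gives
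$$q^{-\lambda D'}\le2\left(\frac{4\ell}{\tau^2M}\right)^{\ell/2}.$$
Since $\ell=O(n^\beta)$ and $M=\Omega(n/\log n)$, the fraction is at most $n^{-(1-\beta)/2}$ for large $M$. Thus
$$q^{-\lambda D'}\le2n^{-(1-\beta)\ell/4}\le2q^{-(\lambda+1)D'},$$
which is false. Hence $b_0(\mathcal I)<K\ell=O(n^\beta/\log n)$. ∎

### F. Role of Leakage

Theorem IV.9 concerns perfect security. If a small leakage is tolerated, ordinary random hashing comes within an additive term of the large-field optimum $\delta$. Theorem IV.7 shows that this term is the best possible for an efficient design procedure, unless P = NP.

**Theorem IV.10.** *Fix $q$, and consider instances with $m\ge n$.*

1. *For every $\mu\in(0,1)$,*
$$\delta-\log_qm-\log_q(2/\mu)-3\le b_\mu(\mathcal I)\le\delta .$$
*The lower bound is attained by a randomized scheme that runs in expected polynomial time.*
2. *For every $\varepsilon\in(0,1)$ and every sufficiently small fixed $\mu>0$, it is NP-hard to compute a number $b$ with $b\le b_\mu(\mathcal I)\le b+(1-\varepsilon)\log_qm$.*

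*Proof.* 1) The upper bound is part of (2). Put $r=\delta-\lceil\log_qm\rceil-1$. We may assume that $r>\lceil\log_q(2/\mu)\rceil$, since otherwise the lower bound is trivial.

The sender draws uniform $r\times n$ matrices $\mathbf H$ until the columns indexed by each $\mathcal X_j$ have rank $r$. A draw fails with probability at most $mq^{r-\delta}\le1/2$. The sender then broadcasts $\mathbf H$ and the coset of $\mathbf X$ modulo the row space of $\mathbf H$. No nonzero vector in this row space vanishes on $\mathcal X_j$, so every receiver recovers $\mathbf X$.

Let $\mathbf H_B$ be the submatrix with columns in $B$. Given the broadcast, $\mathbf X$ is uniform on its coset. Therefore
$$I(\mathbf X_B;Y)=\mathbb E\log_2|\ker\mathbf H_B|\le\mathbb E(|\ker\mathbf H_B|-1)\le2q^{|B|-r},$$
where the factor $2$ accounts for the conditioning on a successful draw. This is at most $\mu$ when $|B|\le r-\lceil\log_q(2/\mu)\rceil$.

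2) Apply Theorem IV.7 with $\varepsilon/2$, and let $\mu$ be at most the constant obtained there. On instances of the second kind, $b\le b_\mu(\mathcal I)\le1$. On large instances of the first kind, $b\ge(\varepsilon/2)\log_qm-1>1$. ∎

## V. Conclusion and Open Questions

The design problem posed in [1] is NP-hard over every fixed field, and its approximation threshold for $m\ge n$ is $\frac12\log_q(mn)$. Nonlinear and randomized schemes do not change this threshold. Allowing a sufficiently small constant leakage replaces it by the additive threshold $\log_qm$.

Several questions remain. First, our hard instances have many receivers per message, and the constant $\frac12$ is approached when $m$ is a large power of $n$. We do not know the approximability when every message is requested by exactly one receiver. Second, Theorem IV.9 determines the threshold at large distances only up to a constant factor. Third, the hardness results carry over when a bound on the number of transmissions is part of the input, since that bound may be $n$, but our algorithm does not control the number of transmissions. Finally, it would be of interest to determine how the threshold decreases as $q$ grows from a constant to $n$, where the problem becomes easy.
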